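# Causal Identifiability in the Functional LiNGAM: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Functional Linear Non-Gaussian Acyclic Model (Func-LiNGAM) uses non-Gaussianity to decide which of two random functions is the cause. Its main theorem, due to Yang, Lee, Zhang and Suzuki, states that if one of the two regression operators is invertible, the causal order is identifiable exactly when at least one function is non-Gaussian. We show that both directions of this statement fail in infinite dimensions. We then prove the same equivalence under a condition on the forward operator and the covariance operators, and show that this condition cannot be weakened. The proof reduces to one differential equation for the characteristic function of a real random variable. It does not use the theorems of Darmois–Skitovich, Cramér or Marcinkiewicz. We also describe all models whose causal order cannot be identified.

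## 1 Introduction

Dependence between two observed quantities does not reveal which is the cause. The Linear Non-Gaussian Acyclic Model (LiNGAM) of Shimizu et al. (2006) makes it possible to decide by regressing each on the other and asking which residual is independent of its regressor. Apart from degenerate cases, two real variables pass this test in both directions only when they are Gaussian. This follows from the theorem of Darmois (1953) and Skitovich (1953), abbreviated D-S.

Yang and Suzuki (2022) and Yang et al. (2024) carried the idea over to random functions, such as fMRI signals. For random functions $X,Y$ in Hilbert spaces, they compare the models

$$Y=TX+\epsilon,\qquad X\perp\!\!\!\perp\epsilon, \tag{1}$$

$$X=SY+\epsilon',\qquad Y\perp\!\!\!\perp\epsilon', \tag{2}$$

where $T$ and $S$ are bounded linear operators. The Causal Identifiability theorem of Yang et al. (2024, Section 3.2) asserts that if $T$ or $S$ is invertible, then

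$$\text{the causal order is identifiable}\iff X\text{ or }Y\text{ is non-Gaussian}. \tag{$\star$}$$

The recent survey of Ni (2026) reports the result with the same hypothesis.

**In infinite dimensions this assertion is false, so it cannot be proved as printed.** We instead prove $(\star)$ for exactly those operators $T$ and covariance operators for which it is true.

Previous arguments rest on extensions of D-S. Ghurye and Olkin (1962) treated random vectors, while Krakowiak (1975) and Myronyuk (2008) treated Banach spaces with invertible coefficients. Yang et al. (2024) combine the Banach space theorem with a pseudoinverse construction and an eigenvalue argument. The closest result to our positive one is by Myronyuk (2022), who allows injective coefficients in reflexive spaces. Her proof uses repeated finite differences and the theorems of Cramér and Marcinkiewicz.

These extensions require no moments and allow any number of summands. Func-LiNGAM has only two summands and already assumes second moments, so we may differentiate a characteristic function twice. This device is classical (Lukacs, 1942), and vanishing mixed derivatives underlie the short identifiability proofs in independent component analysis (see Hyvärinen et al., 2023, Section 3.2). What we add is a choice of linear forms that makes the problem one-dimensional without inverting any operator.

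**This paper contributes the following.**

- We give a short proof of $(\star)$ under a condition that we call regularity (Lemmas 1 and 2, Theorem 3).
- We disprove each direction of the original statement (Examples 6 and 7).
- We describe all non-identifiable models, with no invertibility or regularity assumption (Theorem 8).
- We show that regularity is necessary for $(\star)$ (Theorem 9).

Section 2 fixes the setting. Section 3 contains the entire proof of the corrected theorem. Section 4 shows that the correction is forced, and Section 5 concludes.

## 2 Background

### 2.1 Hilbert Spaces and Random Functions

Hilbert spaces are real and separable, and operators are linear and bounded. Every random function $\chi$ satisfies $\mathbb E\|\chi\|^2<\infty$, as in Yang et al. (2024), where covariance operators are trace class. We also take all means to be zero, which affects neither independence nor Gaussianity. The covariance operator is $K_\chi u=\mathbb E[\langle\chi,u\rangle\chi]$, and $x\otimes x$ denotes the operator $u\mapsto\langle x,u\rangle x$.

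We associate two linear spaces with $\chi$:

$$L(\chi)=\text{the closure in }L^2(\Omega)\text{ of all }\langle\chi,u\rangle,\qquad C(\chi)=\{\mathbb E[\xi\chi]:\xi\in L^2(\Omega)\}.$$

The elements of $L(\chi)$ are centered measurable functions of $\chi$, and $\mathbb E[\xi\chi]=0$ exactly when $\xi\perp L(\chi)$. The map $J\xi=\mathbb E[\xi\chi]$ satisfies $JJ^*=K_\chi$, so polar decomposition gives $C(\chi)=\operatorname{Im}K_\chi^{1/2}$. In particular, $C(\chi)$ depends only on the covariance.

We call $\chi$ *Gaussian* if every $\langle\chi,u\rangle$ is Gaussian, with variance zero allowed. In a function space with continuous point evaluations, such as $\ell^2$, this means that $\chi$ is a Gaussian process. We use two facts that follow directly from the form of the Gaussian characteristic function:

- An $L^2$-limit of Gaussian variables is Gaussian.
- Jointly Gaussian random functions are independent if they are uncorrelated.

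### 2.2 The Functional LiNGAM

Throughout, (1) holds and $K_X,K_\epsilon$ have only positive eigenvalues, that is, they are injective. This is the setting of Yang et al. (2024), who write $f_1,f_2,h_2,h_2',T_{21},T_{12}$ for our $X,Y,\epsilon,\epsilon',T,S$. The causal order is *identifiable* if (2) holds for no operator $S$.

Since $\mathbb E[\langle Y,v\rangle(X-SY)]=K_XT^*v-SK_Yv$, the residual $X-SY$ is uncorrelated with $Y$ exactly when

$$SK_Y=K_XT^*,\qquad\text{where } K_Y=TK_XT^*+K_\epsilon. \tag{3}$$

Thus (2) implies (3). The operator $K_Y$ is self-adjoint and injective, so its image is dense and (3) has at most one solution. When the solution exists, we put

$$R=T-TST.$$

**Definition.** The triple $(T,K_X,K_\epsilon)$ is *regular* if (3) has a solution $S$, this solution is injective on $C(\epsilon)$, and $R$ is injective on $C(X)$.

For example, the triple is regular if $S$ exists and $T$, $S$ and $I-ST$ are injective. The argument of Yang et al. (2024) needs all three to be invertible.

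## 3 Identifiability for Functional Data

### 3.1 A Criterion for Random Variables

**Lemma 1.** *Let $\chi\perp\!\!\!\perp\chi'$, and let $U\in L(\chi)$, $V\in L(\chi')$ and $W\in L(\chi)+L(\chi')$. If the pair $(U-W,\,V-W)$ is independent of $W$, then $W$ is Gaussian.*

**Proof.** Write $W=W_1+W_2$ with $W_1\in L(\chi)$ and $W_2\in L(\chi')$. Then

$$\mathbb E[UVe^{itW}]\;\mathbb E[e^{itW}]=\mathbb E[Ue^{itW}]\;\mathbb E[Ve^{itW}], \tag{4}$$

because both sides equal $\mathbb E[Ue^{itW_1}]\,\mathbb E[Ve^{itW_2}]\,\mathbb E[e^{itW_1}]\,\mathbb E[e^{itW_2}]$.

Let $\varphi(t)=\mathbb E[e^{itW}]$, which is twice continuously differentiable, and let $c=\mathbb E[(U-W)(V-W)]$. Since $(U-W,V-W)$ is centered and independent of $W$, equation (4) reads

$$(c\varphi-\varphi'')\,\varphi=(-i\varphi')^2.$$

Hence $(\varphi'/\varphi)'=c$ on the largest interval around $0$ where $\varphi\neq0$. From $\varphi(0)=1$ and $\varphi'(0)=0$ we get $\varphi(t)=e^{ct^2/2}$ there. By continuity, $\varphi$ could not vanish at a finite endpoint, so the interval is $\mathbb R$. ∎

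### 3.2 Identifiability for Random Functions

**Lemma 2.** *If (1) and (2) both hold, then $S\epsilon$ and $RX$ are Gaussian.*

**Proof.** Substituting $Y=TX+\epsilon$ and $\epsilon'=X-SY$ gives

$$SY=S\epsilon+STX,\qquad -\epsilon'=S\epsilon-(I-ST)X, \tag{5}$$

$$(I-TS)Y=RX+(I-TS)\epsilon,\qquad T\epsilon'=RX-TS\epsilon. \tag{6}$$

We apply Lemma 1 with $\chi=Y$ and $\chi'=\epsilon'$, taking $(U,V,W)$ to be

$$\big(\langle SY,u\rangle,\,-\langle\epsilon',u\rangle,\,\langle S\epsilon,u\rangle\big)\quad\text{or}\quad\big(\langle(I-TS)Y,v\rangle,\,\langle T\epsilon',v\rangle,\,\langle RX,v\rangle\big).$$

In both cases $W\in L(Y)+L(\epsilon')$, because $X$ and $\epsilon$ are linear functions of $(Y,\epsilon')$. In the first case $W$ is a function of $\epsilon$, while $U-W$ and $V-W$ are functions of $X$ by (5). In the second case (6) gives the same with $X$ and $\epsilon$ exchanged. Since $X\perp\!\!\!\perp\epsilon$, the variable $W$ is Gaussian for every $u$ and $v$. ∎

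**Theorem 3 (Causal identifiability, corrected).** *Let $(T,K_X,K_\epsilon)$ be regular. Then the causal order is identifiable if and only if $X$ or $Y$ is non-Gaussian.*

**Proof.** Suppose that $X$ and $Y$ are Gaussian. The characteristic function of $\langle\epsilon,v\rangle$ is the quotient of those of $\langle Y,v\rangle$ and $\langle TX,v\rangle$, so $\epsilon$ is Gaussian. Let $S$ solve (3). Then $Y$ and $X-SY$ are jointly Gaussian and uncorrelated, hence independent, and (2) holds.

Conversely, suppose that (2) holds. If $\xi\in L(X)$ is orthogonal to the closed subspace $L(RX)$, then $R\,\mathbb E[\xi X]=0$. Regularity gives $\mathbb E[\xi X]=0$, so $\xi=0$. Therefore $L(X)=L(RX)$, and in the same way $L(\epsilon)=L(S\epsilon)$. By Lemma 2, these spaces consist of Gaussian variables. Thus $X$ and $\epsilon$ are Gaussian, and so is $Y=TX+\epsilon$. ∎

### 3.3 Random Vectors and Invertible Operators

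The original statement holds unchanged in the following cases. The first recovers the theorem of Yang et al. (2024) for random vectors.

**Corollary 4.** *The equivalence $(\star)$ holds if either*

*(a) the spaces are finite-dimensional and $T$ or $S$ is invertible, or*

*(b) $T$ is invertible and $TK_XT^*$ commutes with $K_\epsilon$.*

**Proof.** In case (a), $S=K_XT^*K_Y^{-1}$ and $R=K_\epsilon K_Y^{-1}T$. Hence $T$, $S$ and $R$ are all invertible.

In case (b), $TK_XT^*$ and $K_\epsilon$ have a common orthonormal eigenbasis, with eigenvalues $a_n>0$ and $b_n>0$. Let $D$ be diagonal in this basis with entries $a_n/(a_n+b_n)$. Then $S=T^{-1}D$ solves (3), and both $S$ and $R=(I-D)T$ are injective.

In both cases Theorem 3 applies. ∎

The invertibility hypothesis by itself still yields a conclusion about the noise terms.

**Corollary 5.** *Suppose that (1) and (2) hold. If $S$ is injective, then $\epsilon$ is Gaussian. If $T$ is injective, then $\epsilon'$ is Gaussian. In particular, if either operator is invertible, the two noise terms cannot both be non-Gaussian.*

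**Proof.** By Lemma 2, $S\epsilon$ is Gaussian. So is $T\epsilon'=RX-TS\epsilon$, being a difference of independent Gaussian functions. As in the proof of Theorem 3, injectivity gives $L(\epsilon)=L(S\epsilon)$ or $L(\epsilon')=L(T\epsilon')$, respectively. ∎

## 4 The Limits of Identifiability

### 4.1 Counterexamples

Both examples take place in $\ell^2$, with $T=I$. Let

$$K=\operatorname{diag}(2^{-n})_{n\ge1},\qquad x=(2^{-n})_{n\ge1}.$$

Then $x\notin\operatorname{Im}K$, because $(1,1,\dots)\notin\ell^2$. Recall that every positive trace-class operator is the covariance of a Gaussian random function. By a *random sign* we mean a variable equal to $\pm1$ with equal probability.

**Example 6 (Non-Gaussian but not identifiable).** Let $P$ be the orthogonal projection onto $x^\perp$. For $u\ne0$, the vector $Ku$ is not a multiple of $x$, so

$$0<\|PKu\|^2=\langle KPKu,u\rangle\le\|Ku\|^2\le\tfrac12\langle Ku,u\rangle.$$

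Thus $K-KPK$ and $KPK$ are positive, injective and trace class. Let $G$ and $\epsilon$ be Gaussian with these respective covariances, let $\rho$ be a random sign, and take the three to be independent. Define

$$X=G+\rho x,\qquad Y=X+\epsilon,\qquad S=I-KP.$$

Then (1) holds, and $K_X$ and $K_\epsilon$ are injective. Both $T=I$ and $S$ are invertible, since $\|KP\|\le\frac12$. Neither $X$ nor $Y$ is Gaussian, since the characteristic functions of their first coordinates contain the factor $\cos(t/2)$ and therefore have zeros.

Because $Px=0$, the backward residual is

$$\epsilon'=X-SY=KP(G+\epsilon)-\epsilon.$$

It is jointly Gaussian with $G+\epsilon$, and their cross-covariance is $KP\cdot K-KPK=0$. Hence $\epsilon'$, $G+\epsilon$ and $\rho$ are mutually independent. It follows that $\epsilon'$ is independent of $Y=(G+\epsilon)+\rho x$, so (2) holds as well.

The proof of Yang et al. (2024) infers from (3) that the eigenvalues of $ST$ are less than $1$, and then that $I-ST$ is invertible. In this example $STx=x$.

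**Example 7 (Gaussian but identifiable).** The Cauchy–Schwarz inequality gives $\langle x,u\rangle^2\le\langle Ku,u\rangle$. Hence the trace-class operators

$$K_X=\tfrac13(K+x\otimes x),\qquad K_\epsilon=\tfrac13(2K-x\otimes x)$$

both dominate $K/3$ and are injective. Let $X$ and $\epsilon$ be independent and Gaussian with these covariances. Then $Y=X+\epsilon$ is Gaussian with covariance $K$.

If $S$ solved (3), taking adjoints would give $KS^*=K_X$, and so

$$\|x\|^2x=K(3S^*x-x)\in\operatorname{Im}K.$$

This is impossible. No bounded operator satisfies (2), and the order is identifiable.

The step of the original proof that fails here is the inclusion $\operatorname{Im}A\subseteq\operatorname{Im}(A+B)$ for positive operators, which in general holds only after taking closures. That Gaussian regression operators can be unbounded is known as the *incompatible case* (Owhadi and Scovel, 2015; Klebanov et al., 2020).

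### 4.2 All Non-Identifiable Models

In Example 6, the non-Gaussian term lies in $\ker(I-ST)$ and never enters the backward residual. The next theorem shows that non-Gaussian terms can escape detection only through such kernels. It is a Hilbert space counterpart, for two decompositions, of the finite-dimensional splitting theorem of Courtade (2024, Theorem 1). The use of intersections of subspaces follows Halmos (1969).

**Theorem 8.** *The causal order is not identifiable if and only if (3) has a solution $S$ and*

$$X=X_0+X_1+X_2,\qquad\epsilon=\epsilon_0+\epsilon_1,$$

*where the five summands are mutually independent, $X_0$ and $\epsilon_0$ are Gaussian, and almost surely*

$$TX_1=0,\qquad(I-ST)X_2=0,\qquad S\epsilon_1=0. \tag{7}$$

**Proof.** For sufficiency, put $Y_0=TX_0+\epsilon_0$ and $\epsilon_0'=X_0-SY_0$. By (7),

$$Y=Y_0+TX_2+\epsilon_1,\qquad X-SY=\epsilon_0'+X_1.$$

The jointly Gaussian pair $(Y_0,\epsilon_0')$ therefore has the same cross-covariance as $(Y,X-SY)$, which is zero by (3). Hence $Y_0,\epsilon_0',X_1,X_2,\epsilon_1$ are mutually independent, and (2) holds.

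For necessity, assume (2). Then (3) holds, and $L(X)\oplus L(\epsilon)=L(Y)\oplus L(\epsilon')$, with both sums orthogonal. Set

$$L_1=L(X)\cap L(\epsilon'),\qquad L_2=L(X)\cap L(Y),\qquad L_3=L(\epsilon)\cap L(Y).$$

We show that

$$L(X)=L(RX)+L_1+L_2,\qquad L(\epsilon)=L(S\epsilon)+L_3, \tag{8}$$

and that the five spaces on the right are mutually independent.

*Spanning.* Let $\xi\in L(X)$ be orthogonal to $L(RX)$. Write $\xi=\xi_1+\xi_2$ with $\xi_1\in L(\epsilon')$ and $\xi_2\in L(Y)$. From $\epsilon=(I-TS)Y-T\epsilon'$ and (6),

$$\mathbb E[\xi_1\epsilon]=-\mathbb E[\xi_1T\epsilon']=-\mathbb E[\xi\,T\epsilon']=-\mathbb E[\xi\,RX]=0.$$

So $\xi_1\in L(X)$, which gives $\xi_1\in L_1$ and $\xi_2\in L_2$. Next, if $\xi\in L(\epsilon)$ is orthogonal to $L(S\epsilon)$, then $\mathbb E[\xi\epsilon']=0$ by (5), so $\xi\in L_3$. This proves (8).

*Independence.* Write $\Phi(\xi)=\mathbb E[e^{i\xi}]$, and take arbitrary $\xi_j\in L_j$ and $W=\langle RX,v\rangle$. By (6), there are $A,B\in L(\epsilon)$ with $W+A\in L(Y)$ and $W+B\in L(\epsilon')$. We factor $\Phi(tW+tB+\xi_1+\xi_2)$ and $\Phi(tW+tA+\xi_1)$ using the two independence relations in (1) and (2). This gives

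$$\begin{aligned}
\Phi(tW+\xi_1+\xi_2)\,\Phi(tB)&=\Phi(tW+\xi_1)\,\Phi(tB)\,\Phi(\xi_2),\\
\Phi(tW+\xi_1)\,\Phi(tA)&=\Phi(tW)\,\Phi(tA)\,\Phi(\xi_1).
\end{aligned}$$

For small real $t$ we may cancel $\Phi(tA)$ and $\Phi(tB)$ to obtain

$$\Phi(tW+\xi_1+\xi_2)=\Phi(tW)\,\Phi(\xi_1)\,\Phi(\xi_2).$$

Since $W$ is Gaussian, both sides are entire in $t$, so the identity holds at $t=1$. By continuity it extends to all $W\in L(RX)$. Thus $L(RX)$, $L_1$ and $L_2$ are mutually independent.

For $W=\langle S\epsilon,u\rangle$, equation (5) gives $B\in L(X)$ with $W+B\in L(\epsilon')$. Factoring $\Phi(tW+tB+\xi_3)$ yields

$$\Phi(tW+\xi_3)\,\Phi(tB)=\Phi(tW)\,\Phi(tB)\,\Phi(\xi_3),$$

and the same reasoning shows that $L(S\epsilon)$ and $L_3$ are independent. Since $X\perp\!\!\!\perp\epsilon$, all five spaces are mutually independent. In particular, the sums in (8) are orthogonal.

*The summands.* An orthogonal projection $\Pi$ of $L^2(\Omega)$ acts on random functions by $\Pi\chi=\sum_n(\Pi\langle\chi,e_n\rangle)e_n$, where $(e_n)$ is an orthonormal basis. The series converges in mean square and satisfies $\langle\Pi\chi,u\rangle=\Pi\langle\chi,u\rangle$, so this action commutes with bounded operators.

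Let $X_0,X_1,X_2$ be the projections of $X$ onto $L(RX),L_1,L_2$, and let $\epsilon_0,\epsilon_1$ be those of $\epsilon$ onto $L(S\epsilon),L_3$. These five functions are independent, and $X_0,\epsilon_0$ are Gaussian by Lemma 2. Projecting $TX=Y-\epsilon$ onto $L_1$ gives $TX_1=0$. Projecting $(I-ST)X=\epsilon'+S\epsilon$ onto $L_2$ and onto $L_3$ gives the other two equations in (7). ∎

### 4.3 Necessity of Regularity

**Theorem 9.** *The equivalence $(\star)$ holds for every model (1) with a given triple $(T,K_X,K_\epsilon)$ if and only if the triple is regular.*

**Proof.** Sufficiency is Theorem 3. For necessity, suppose that the triple is not regular, and start from its Gaussian model. If (3) has no solution, this model is identifiable and violates $(\star)$. Otherwise it satisfies (2), and one of the two injectivity conditions fails.

Suppose that $Ry=0$ for some nonzero $y\in C(X)$. Write $y=\mathbb E[\xi X]$ with $\xi\in L(X)$, and let $\eta$ be the projection of $\xi$ onto $L(\epsilon')$. By (2) and (5),

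$$\mathbb E[\eta X]=\mathbb E[\eta\epsilon']=\mathbb E[\xi\epsilon']=(I-ST)y,$$

so $(I-ST)y\in C(X)$. Let $z=(I-ST)y$ if this vector is nonzero, and let $z=y$ otherwise. Since $R=T(I-ST)$, the nonzero vector $z\in C(X)$ satisfies $Tz=0$ or $(I-ST)z=0$.

After rescaling, $z=\mathbb E[\zeta X]$ for some $\zeta\in L(X)$ of variance one. Then $X-\zeta z$ is Gaussian with covariance $K_X-z\otimes z$. Replace $X$ by

$$\widetilde X=(X-\zeta z)+\rho z,$$

where $\rho$ is a random sign independent of $(X,\epsilon)$. The triple is unchanged. The function $\widetilde X$ is non-Gaussian, because the characteristic function of $\langle\widetilde X,z\rangle$ has zeros. Yet the order is not identifiable, by the sufficiency part of Theorem 8.

If instead $Sz=0$ for some nonzero $z\in C(\epsilon)$, make the same replacement in $\epsilon$. The resulting $Y$ is non-Gaussian for the same reason, and Theorem 8 again shows that the order is not identifiable. ∎

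## 5 Conclusion

Invertibility of a regression operator does not make non-Gaussianity equivalent to identifiability for random functions. Regularity does, and it is the weakest condition on $(T,K_X,K_\epsilon)$ with this property. The proof needs only the scalar identity (4), applied to $S\epsilon$ and to $(T-TST)X$. In finite dimensions, invertibility and positive definite covariances imply regularity, so the result of Yang et al. (2024) for random vectors stands.
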